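\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\B}{\mathcal{B}}
\newcommand{\post}{\mathit{post}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Bel}{\mathit{Bel}}

\title{Realizability with Bounded Recall in Finite- and Infinite-Horizon Multiagent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{realizability} problem for an iterated Boolean game asks for a pure-strategy Nash equilibrium in which exactly a prescribed set of agents meet their goals. For finite-horizon goals given by deterministic (DFA), nondeterministic (NFA), and alternating (AFA) finite automata, it is known to be PSPACE-, EXPTIME-, and 2EXPTIME-complete, respectively. These results allow a strategy to remember an event forever. We ask instead for an equilibrium with \emph{bounded recall}: all agents act on the last $\ell$ actions of one common set of observed agents, where $\ell$ is finite but is not given. We prove that this problem is decidable for finite-horizon goals. When every agent is observed, it is NEXPTIME-complete for DFA and NFA goals and 2NEXPTIME-complete for AFA goals. We then prove that the problem is undecidable for infinite-horizon goals in LTL, already with two agents of whom one is observed. In particular, it is undecidable whether an LTL specification has an implementation whose output depends on boundedly many of its latest inputs.
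\end{abstract}

\section{Introduction}

\emph{Iterated Boolean games} \cite{GHW15} are a basic model of concurrent multiagent systems. The agents choose actions simultaneously, round after round, and each agent has a temporal goal. A designer names a set $W$ of agents and asks for a $W$-NE, a pure Nash equilibrium that satisfies the goals of these agents and of no others. Rajasekaran and Vardi \cite{RV21,RV22} settled the complexity of this problem for \emph{finite-horizon} goals. It is PSPACE-complete for DFAs, EXPTIME-complete for NFAs, and 2EXPTIME-complete for AFAs, which subsume the logic $LTL_f$ \cite{GV13}. The last bound equals the one known for equilibria with infinite-horizon LTL goals \cite{GHW15}. One may therefore ask whether a finite horizon ever makes a natural equilibrium problem fundamentally easier.

We find such a problem by looking at the strategies in \cite{RV22}. That paper introduces \emph{bounded-channel} machines, which read the actions of only some agents, and uses them to prove that verifying an equilibrium is PSPACE-hard. The machines in that proof have a second property: they react only to the latest actions, and all longer-term information is carried by the play itself. Strategies that depend on the last $\ell$ rounds are said to have \emph{bounded recall}. They can be implemented by a shift register and a lookup table. They also matter in the theory of repeated games \cite{Leh88}, where bounded recall makes strict equilibria robust to small errors of observation \cite{MM02}. We ask when a $W$-NE can be realized by such strategies.

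Bounded recall is a real restriction. Suppose that Agent 1 announces a bit, waits for as long as it likes, and meets its goal if Agent 0 then fails to repeat the bit. If Agent 0 must stay silent during the wait, then no finite recall suffices, although a small Moore machine does. If Agent 0 may speak and can see its own actions, it can store the bit in the play. In general, the freedom to store information depends on the states of the goal automata, which is the very information at risk of being forgotten. The agents may also forget who deviated. Since $\ell$ is not given, even decidability is unclear.

We assume that all strategies read the actions of the same set $I$ of agents, and prove the following.
\begin{enumerate}
\item With finite-horizon goals, bounded-recall realizability is decidable for every $I$. For DFA and NFA goals, exponential recall suffices whenever any recall does, and it is sometimes necessary (Theorems~\ref{thm:upper} and~\ref{thm:recall}).
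\item When $I$ contains all agents, the problem is NEXPTIME-complete for DFA and NFA goals and 2NEXPTIME-complete for AFA goals (Theorem~\ref{thm:complete}). The gap between DFAs and NFAs thus disappears.
\item With LTL goals the problem is undecidable, already for two agents and $I=\{1\}$ (Theorem~\ref{thm:undec}).
\end{enumerate}
The third result has a different source from the undecidability of distributed synthesis and of equilibria under imperfect information \cite{PR90,BMMRV21}, which relies on agents with incomparable observations. Only one strategy has to be constructed in our instances. With unlimited recall they are ordinary LTL synthesis problems, and hence decidable \cite{PR89}.

Storing information in the play is a familiar device in folk theorems with bounded recall \cite{MO11,BCS16}, which concern the payoffs of patient players and not decision procedures. In formal methods, a bound on recall \cite{BLM18} or on the number of states \cite{KLVY11,FS13} is usually supplied with the input. The closest result we know comes from symbolic dynamics. Salo and T\"orm\"a \cite{ST15} decide whether a sliding-block map has a sliding-block right inverse, using Krieger's marker lemma \cite{Kri82} and a condition on periodic points. We borrow their division into marked and periodic stretches. Their inverse may read future letters, which a strategy cannot do. We meet this difficulty with a game in which two hypotheses about the forgotten past must be merged online. We also show that the condition on periodic points is redundant when all agents are observed.

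\section{Background}

We assume familiarity with finite automata and LTL. Positions in a word start at $0$, and $x[s,t)$ denotes $x_s\cdots x_{t-1}$. A nonempty word is \emph{primitive} if it is not a power of a shorter word. The rotations of a primitive word are pairwise distinct.

\subsection{Iterated Boolean Games}

We use the formulation of \cite{RV22}. An iterated Boolean game (iBG) has a set $\Omega=\{0,\ldots,k-1\}$ of agents. Agent $i$ has a finite alphabet $\Sigma_i$ of actions and a goal $A^i$. Let $\Sigma=\prod_i\Sigma_i$. For $\alpha\in\Sigma$, we write $\alpha[-j]$ for $\alpha$ without its $j$-th component, and $\alpha_I$ for its restriction to $I\subseteq\Omega$. Restriction extends to words letter by letter.

A \emph{trace} is an element of $\Sigma^\omega$. A \emph{finite-horizon goal} is a DFA, NFA, or AFA $A^i=\langle Q^i,q^i_0,\Sigma,\delta^i,F^i\rangle$, and a trace satisfies it if some finite prefix is accepted. An AFA with $n$ states has an equivalent NFA with $2^{O(n)}$ states. Our upper bounds allow $|\Sigma|$ to be exponential in the input, as happens with the bounded-channel goals of \cite{RV22}. An \emph{LTL goal} is evaluated on the entire trace.

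A \emph{strategy profile} is a function $\pi:\Sigma^*\to\Sigma$, whose $i$-th component is the strategy of Agent $i$. Its \emph{primary trace} is the trace $\sigma$ with $\sigma_t=\pi(\sigma[0,t))$ for all $t$. A \emph{$j$-trace} is a trace $\sigma$ with $\sigma_t[-j]=\pi(\sigma[0,t))[-j]$ for all $t$. The $j$-traces are thus the primary trace and the results of unilateral deviations by Agent $j$.

\begin{definition}[$W$-NE]
A profile is a \emph{$W$-NE} if its primary trace satisfies $A^i$ for every $i\in W$, and no $j$-trace satisfies $A^j$ for any $j\notin W$.
\end{definition}

\subsection{Bounded Recall}

Fix a set $I\subseteq\Omega$ of \emph{observed} agents, and let $O=\prod_{i\in I}\Sigma_i$. For $\ell\geq1$ and $y\in O^*$, the \emph{window} $\last_\ell(y)$ consists of the last $\ell$ letters of $y$, or of all of $y$ if $|y|<\ell$.

\begin{definition}[Bounded-Recall Realizability]
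A profile $\pi$ has \emph{recall $\ell$ over $I$} if there is a function $f:O^*\to\Sigma$ with $\pi(h)=f(h_I)$ and $f(y)=f(\last_\ell(y))$ for all $h$ and $y$. The \emph{bounded-recall realizability problem} takes an iBG and sets $W,I\subseteq\Omega$, and asks whether there is a $W$-NE with recall $\ell$ over $I$ for some $\ell$.
\end{definition}

We identify $\pi$ with $f$. No restriction is placed on deviations.

\section{Finite-Horizon Goals}

We first characterize the positive instances by a finite certificate, and then derive upper and lower bounds. Until Section~\ref{sec:upper}, the goals are NFAs with disjoint state sets.

\subsection{Certificates}

In \cite{RV21,RV22}, each agent outside $W$ is handled by its own safety game. Under bounded recall, one window may arise from deviations by different agents, so we treat these agents together. Let $Q=\bigcup_{j\notin W}Q^j$ and $F=\bigcup_{j\notin W}F^j$. As in the subset construction for games of imperfect information \cite{Rei84}, a \emph{belief} is a subset of $Q$. The initial belief is $B_{\mathrm{in}}=\{q^j_0: j\notin W\}$. If the profile prescribes $\alpha\in\Sigma$ and $o\in O$ is observed, a belief $B$ becomes
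\[
\post(B,\alpha,o)=\bigcup_{j\notin W}\ \bigcup_{\substack{\beta\in\Sigma,\ \beta_I=o\\ \beta[-j]=\alpha[-j]}}\delta^j(B\cap Q^j,\beta).
\]
This operation distributes over unions of beliefs, and so it is monotone.

For $f:O^*\to\Sigma$, put $B_f(\varepsilon)=B_{\mathrm{in}}$ and $B_f(yo)=\post(B_f(y),f(y),o)$. By induction on $y$, the set $B_f(y)\cap Q^j$ consists of the states that $A^j$ can reach on those prefixes $h$ of $j$-traces that have $h_I=y$. The requirement on the agents outside $W$ is therefore equivalent to
\begin{equation}\label{eq:safe}
B_f(y)\cap F=\emptyset\quad\text{for all }y\in O^*.
\end{equation}

Let $\B$ be a family of beliefs that is closed under subsets. A prescription $\alpha$ is \emph{allowed} at $B\in\B$ if $\post(B,\alpha,o)\in\B$ for all $o\in O$. It is then also allowed at every subset of $B$. For $B,B'\in\B$, write $B\xrightarrow{o}B'$ if $\post(B,\alpha,o)\subseteq B'$ for some $\alpha$ allowed at $B$. We extend this notation to words by composition.

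The \emph{merging game} is played on pairs $(B,B')\in\B^2$. In each round the designer picks $\alpha$ allowed at $B$ and $\alpha'$ allowed at $B'$. An opponent then picks $o\in O$, and the pair becomes $(\post(B,\alpha,o),\post(B',\alpha',o))$. The designer wins if, after some round, the union of the two beliefs belongs to $\B$.

\begin{definition}[Certificate]
Let $\B$ be a family of subsets of $Q\setminus F$ that contains $B_{\mathrm{in}}$ and is closed under subsets. Put $K=|\B|$ and $N=K^3$. The family is a \emph{certificate} if it meets four conditions.
\begin{enumerate}
\item \textsf{Safety Condition}: Some prescription is allowed at every $B\in\B$.
\item \textsf{Primary-Trace Condition}: There is a word $z\in\Sigma^*$ such that each $A^i$ with $i\in W$ accepts a prefix of $z$, and each $z_t$ is allowed at $Z_t$, where $Z_0=B_{\mathrm{in}}$ and $Z_{t+1}=\post(Z_t,z_t,(z_t)_I)$.
\item \textsf{Merging Condition}: The designer can force a win in the merging game from every pair in $\B^2$.
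\item \textsf{Periodic Condition}: For every $u\in O^*$ with $1\leq|u|\leq N$, there is $C\in\B$ such that $C\xrightarrow{u}C$, and every $B\in\B$ has $B\xrightarrow{u^m}C$ for some $m$.
\end{enumerate}
\end{definition}

\subsection{From a Certificate to an Equilibrium}

Fix a certificate $\B$. We build a machine that holds a member of $\B$ as its current belief. In each round it issues an allowed prescription $\alpha$, observes a letter $o$, and replaces its belief $B$ by a member of $\B$ that contains $\post(B,\alpha,o)$. Every such machine satisfies (\ref{eq:safe}). Our task is to make its belief independent of the distant past. It uses three rules.

\paragraph{The Default Rule}
Fix an allowed prescription $\alpha_B$ for each $B\in\B$. The machine issues $\alpha_B$ and moves to $\post(B,\alpha_B,o)$.

\paragraph{The Merging Rule}
This rule runs for $N$ rounds and brings all beliefs together. It does so two at a time, as in the classical construction of synchronizing words \cite{Cer64}. The \emph{rank} of a pair is the least number of rounds in which the designer can force a win from it. Ranks lie between $1$ and $K^2$.

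For each word $y$ observed since the rule started, we define the set $H(y)\subseteq\B$ of beliefs that the machine may hold, together with their moves. Let $H(\varepsilon)=\B$. If $|H(y)|\geq2$, select two distinct members that form a pair of least rank, and give them the designer's optimal prescriptions. On a letter $o$, both move to the union of their two $\post$ sets if this union is in $\B$. Otherwise each moves to its own $\post$ set. Every belief that is not selected follows the default rule. Let $H(yo)$ be the image of $H(y)$ under these moves.

The size of $H(y)$ never grows. While it exceeds one, each round lowers either the size or the least rank. Hence $|H(y)|=1$ when $|y|=N$. After a complete run of the rule, the belief depends only on the $N$ letters observed during that run.

\paragraph{The Periodic Rule}
Choose a representative $u$ of each rotation class of primitive words of length $d\leq N$. Form a graph on $\B\times\mathbb{Z}_d$ with an edge from $(B,i)$ to $(B',i+1)$ whenever $B\xrightarrow{u_i}B'$. The Periodic Condition gives a cycle with exactly one vertex $(C_i,i)$ for each phase $i$. Every vertex can reach this cycle, since it can reach phase $0$ by the Safety Condition. Select one outgoing edge at each vertex: the cycle edge on the cycle, and the first edge of a shortest path to the cycle elsewhere.

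When the rule is used with word $u$ and phase $i$ at belief $B$, the machine issues a fixed prescription $\alpha$ that witnesses the selected edge at $(B,i)$. If it observes $u_i$, it follows that edge. If it observes another letter $o$, it moves to $\post(B,\alpha,o)$. After $KN$ consecutive selected edges the machine is on the cycle, and its belief depends only on $u$ and the phase.

\paragraph{Choosing a Rule}
The machine cannot start the merging rule at fixed times, because it has no clock. It must read starting times off the observations. In a sequence $x\in O^{\mathbb{Z}}$, call a position $t$ \emph{periodic} if $x[t-2N,t)$ has a period $d\leq N$. The next lemma is a form of Krieger's marker lemma \cite{Kri82}. A color reduction in the style of \cite{CV86,Lin92} keeps the radius polynomial.

\begin{lemma}\label{lem:mark}
There are a number $R\geq 2N$, polynomial in $N$ and $\log|O|$, and a way of marking positions in all sequences $x\in O^{\mathbb Z}$, such that:
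\begin{enumerate}
\item[(a)] whether $t$ is marked depends only on the word $x[t-R,t+R)$;
\item[(b)] distinct marked positions are more than $N$ apart;
\item[(c)] every nonperiodic position is within distance $N$ of a marked position.
\end{enumerate}
\end{lemma}

\begin{proof}
Read $x[t-2N,t)$ as an integer $c_t$ in base $|O|$. Let $t$ be nonperiodic. If $0<|s-t|\leq N$, then $c_s\neq c_t$, since equality would give $x[t-2N,t)$ the period $|s-t|$. The product of the $2N$ numbers $|c_s-c_t|$ is therefore positive and smaller than $|O|^{4N^2}$.

Let $P=4N^2\lceil\log_2|O|\rceil+1$. Since $\mathrm{lcm}(1,\ldots,P)\geq2^{P-1}$ \cite{Nai82}, some $p\leq P$ does not divide this product, and so it divides none of the factors. For the least such $p$, give $t$ the color $(p,\ c_t\bmod p)$. There are at most $P^2$ colors, and distinct nonperiodic positions within distance $N$ have different colors. The color of $t$ depends only on $x[t-3N,t+N)$.

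Process the colors in a fixed order. Mark each position of the current color unless a position within distance $N$ is already marked. This gives (b) and (c). Each color adds at most $N$ to the radius of dependence, so (a) holds with $R=(P^2+3)N$.
\end{proof}

Let $x_0,x_1,\ldots$ be the observations, padded at negative positions with a fixed letter. Call $s$ a \emph{starting time} if $s-R$ is marked. This depends only on $x[s-2R,s)$, which is known before round $s$. In round $t$ the machine acts as follows.
\begin{enumerate}
\item If there is a starting time $s$ with $s\leq t<s+N$, it uses the merging rule with $y=x[s,t)$. By (b), this $s$ is unique.
\item Otherwise, if $t$ is periodic, let $d$ be the least period of $x[t-2N,t)$. Then $x[t-d,t)$ is primitive, so it equals $u_i\cdots u_{d-1}u_0\cdots u_{i-1}$ for a unique representative $u$ and phase $i$. The machine uses the periodic rule with $u$ and $i$.
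\item Otherwise, it uses the default rule.
\end{enumerate}
The rule and its parameters depend only on the last $2R+N$ observations. In particular, they do not depend on the belief.

\begin{lemma}\label{lem:forget}
Let $D=R+(K+3)N$. Two copies of the machine that read the same sequence $x$, and hold arbitrary beliefs from $\B$ at time $a$, hold the same belief at time $a+D$.
\end{lemma}

\begin{proof}
Once the copies agree, they continue to agree. If $[a,a+D-N]$ contains a starting time, both copies complete a run of the merging rule by time $a+D$, and we are done.

Suppose that it contains none, and let $t\in[a+N,a+N+KN]$. The merging rule is not used in round $t$. Moreover, $t$ is periodic. Otherwise (c) would give a marked position in $[a,a+(K+2)N]$, and hence a starting time in $[a,a+D-N]$.

Consider consecutive positions $t$ and $t+1$ in this range, with least periods $d$ and $d'$. Their words of length $2N$ overlap in $2N-1$ letters. By the theorem of Fine and Wilf \cite{FW65}, a word of length at least $d+d'-1$ with periods $d$ and $d'$ has period $\gcd(d,d')$. The overlap contains a full period of each of the two words, so both have period $\gcd(d,d')$. Thus $d=d'$ and $x_t=x_{t-d}$. The letter observed in round $t$ is therefore the letter $u_i$ that the periodic rule expects, and round $t+1$ uses the same $u$ with phase $i+1$. Both copies follow $KN$ consecutive selected edges, after which they agree.
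\end{proof}

\begin{theorem}\label{thm:char}
An iBG with NFA goals has a $W$-NE with bounded recall over $I$ iff it has a certificate.
\end{theorem}

\begin{proof}
$(\rightarrow)$ Let $f$ be a $W$-NE with recall $\ell$. For each window $w$, let $\Bel(w)$ be the union of all $B_f(y)$ with $\last_\ell(y)=w$. Let $\B$ consist of all subsets of the sets $\Bel(w)$. It contains $B_{\mathrm{in}}$, and its members avoid $F$ by (\ref{eq:safe}). Since $\post$ distributes over unions,
\begin{equation}\label{eq:bel}
\post(\Bel(w),f(w),o)\subseteq\Bel(\last_\ell(wo)).
\end{equation}
So $f(w)$ is allowed at every subset of $\Bel(w)$. This gives the Safety Condition. It also gives the Primary-Trace Condition, with $z$ a long enough prefix of the primary trace.

For the Merging Condition, let $B\subseteq\Bel(w)$ and $B'\subseteq\Bel(w')$. After the opponent has played $y$, the designer picks $f(wy)$ and $f(w'y)$. When $|y|=\ell$, both beliefs are contained in $\Bel(y)$ by (\ref{eq:bel}), so their union is in $\B$. For the Periodic Condition, take $C=\Bel(\last_\ell(u^\ell))$ and $m=\ell$, and apply (\ref{eq:bel}) along $u$ and along $u^\ell$.

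$(\leftarrow)$ Start the machine at $B_{\mathrm{in}}$, with one change. In a round $t<|z|$ in which the observations so far are $z[0,t)_I$, it issues $z_t$ and updates its belief by $\post$. Its belief in such a round is $Z_t$, so $z_t$ is allowed. Let $f$ be the resulting profile. Its primary trace begins with $z$, so the agents in $W$ meet their goals. By induction, the belief held after observing $y$ is in $\B$ and contains $B_f(y)$. Hence (\ref{eq:safe}) holds, and $f$ is a $W$-NE.

Let $\ell=|z|+D+2R+N$ and $t\geq\ell$. The change does not affect rounds $t-D,\ldots,t$, and the rules used in these rounds are determined by the last $\ell$ observations. By Lemma~\ref{lem:forget}, these observations also determine the belief at time $t$. They therefore determine the prescription, and $f$ has recall $\ell$.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

The Periodic Condition ranges over doubly exponentially many words. When all agents are observed, it need not be checked.

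\begin{lemma}\label{lem:free}
If $I=\Omega$, the Safety and Merging Conditions imply the Periodic Condition.
\end{lemma}

\begin{proof}
Here $O=\Sigma$. Write $\delta(B,\beta)=\bigcup_{j\notin W}\delta^j(B\cap Q^j,\beta)$, and extend $\delta$ to words. Then $\post(B,\alpha,\beta)=\delta(B^-,\beta)$, where $B^-$ is obtained from $B$ by deleting every part $B\cap Q^j$ with $\beta[-j]\neq\alpha[-j]$.

Given $B\in\B$ and $x\in\Sigma^\omega$, let $B_t=\delta(B,x[0,t))$. Say that $B$ is \emph{stuck on $x$} if, for all $t$, we have $B_t\in\B$ and $\post(B_t,\alpha,x_t)=B_{t+1}$ for every $\alpha$ allowed at $B_t$. By the Safety Condition, the second requirement at time $t$ implies the first at time $t+1$. If $B$ is stuck on $x$, then each $B_t$ is stuck on the corresponding suffix.

If $B$ is not stuck on $x$, take the first $t$ at which an allowed $\alpha$ violates the second requirement. Then $B\xrightarrow{x[0,t+1)}\post(B_t,\alpha,x_t)$. A nonempty part was deleted, so the new belief meets fewer of the sets $Q^j$ than $B$ does. This can happen only finitely often. Hence every belief has a path along a prefix of $x$ to a belief that is stuck on the rest of $x$.

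Now let $x=u^\omega$, and let $\mathcal S$ be the set of beliefs stuck on $x$. The map $g(B)=\delta(B,u)$ sends $\mathcal S$ to itself, and $B\xrightarrow{u}g(B)$ for $B\in\mathcal S$. Let $\mathcal R$ be the set of $B\in\mathcal S$ with $g^m(B)=B$ for some $m\geq1$. By the previous paragraph and finiteness, every member of $\B$ has a path to $\mathcal R$ along a positive power of $u$.

We claim that $\mathcal R$ is closed under union. Let $B,B'\in\mathcal R$, and let the opponent play $x$ in the merging game. Whatever the designer does, the pair after $t$ rounds is $(B_t,B'_t)$. So $B_t\cup B'_t\in\B$ for some $t$. A prescription allowed at this union is allowed at both parts, and hence on $x_t$ it leads to $B_{t+1}\cup B'_{t+1}$. By induction, the union is stuck on the rest of $x$. At some later multiple of $|u|$ the pair is $(B,B')$ again. Thus $B\cup B'\in\mathcal R$.

Let $C$ be the union of all members of $\mathcal R$. Both $C$ and $g(C)$ are in $\mathcal R$, so $g(C)\subseteq C$. The last belief on a nonempty path may be replaced by any superset in $\B$. Therefore $C\xrightarrow{u}C$, and every member of $\B$ reaches $C$ along a power of $u$.
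\end{proof}

\paragraph{Complexity}
Let $n$ be the total number of states of the NFA goals, so that $K\leq2^n$. We guess $\B$. The Safety Condition is checked directly, and the Merging Condition is a reachability game of exponential size. The Primary-Trace Condition is a reachability query in a graph whose vertices record a belief and, for each $i\in W$, either a state of $A^i$ or the fact that $A^i$ has accepted. This graph has at most $K\prod_{i\in W}(|Q^i|+1)\leq2^n$ vertices. All three checks take exponential time, and for $I=\Omega$ they suffice by Lemma~\ref{lem:free}.

For other $I$, a word $u$ that violates the Periodic Condition has exponential length and can be checked in exponential time. One exponentially long query to an NP oracle decides whether such a word exists. Finally, we may take $|z|\leq2^n$, so the recall $|z|+D+2R+N$ obtained in Theorem~\ref{thm:char} is exponential. AFA goals are first converted to NFAs. We have proved the following.

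\begin{theorem}\label{thm:upper}
Bounded-recall realizability is decidable for finite-horizon goals. For DFA and NFA goals it is in $\mathrm{NEXPTIME}^{\mathrm{NP}}$, it is in $\mathrm{NEXPTIME}$ when $I=\Omega$, and every positive instance has a $W$-NE with at most exponential recall. For AFA goals these bounds hold with one more exponential.
\end{theorem}

\subsection{Lower Bounds}

All our lower bounds use two agents, $W=\{0\}$, and a goal for Agent 0 that always holds. A $W$-NE then amounts to a strategy of Agent 0 against which Agent 1 cannot meet its goal. We call such a strategy \emph{safe}.

We reduce from square tiling. The input is a set $T$ of tiles, relations $H,V\subseteq T^2$, a tile $t_0$, and a number $L\geq1$. The question is whether there is a map $\tau:\{0,\ldots,2^L-1\}^2\to T$ with $\tau(0,0)=t_0$ whose horizontally and vertically adjacent tiles are in $H$ and $V$, respectively. By the standard encoding of computations as tilings \cite{vEB97}, this is NEXPTIME-hard for $L$ in unary, and 2NEXPTIME-hard for $L=2^n$ with $n$ in unary.

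The idea is that Agent 0 must name the tiles of two adjacent cells. Agent 1 then repeats one of these cells until everything else has left the window, and asks for its tile again. The second answer can depend on that cell alone.

\paragraph{The Game}
A cell is written as $L$ \emph{digits} from $\{0,1\}^2$, which give the bits of its two coordinates, least significant first. A \emph{query} is a word of $L$ pairs of digits that spells cells $y_1,y_2$, where $y_2$ is the right or the upper neighbor of $y_1$. Apart from the length, an automaton of constant size can check this. It can also tell which kind of neighbor $y_2$ is and whether $y_1$ is the origin. A \emph{row} is a word $d_1\#\cdots d_L\#$ in which the $d_m$ are digits. Agent 1 is expected to play a word of the form
\[
i\cdot\mathsf{wait}^*\cdot\mathit{query}\cdot s\cdot\mathit{row}^+\cdot\mathsf{ask}\cdot\#,
\]
where $i\in\{1,\ldots,L\}$ and $s\in\{1,2\}$, and letters with different roles are distinct. Agent 0 has the following obligations.
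\begin{enumerate}
\item In the round of $s$ it plays a pair $(t_1,t_2)$ from $H$ or $V$, as the query requires, with $t_1=t_0$ if $y_1$ is the origin.
\item In the round after $\mathsf{ask}$ it plays $t_s$.
\item In the round after a digit of a row it plays $\mathsf{pass}$ or $\mathsf{object}$. It may not object to the $i$-th digit of a row if that digit equals the $i$-th digit of $y_s$.
\item In all other rounds it plays $\mathsf{pass}$.
\end{enumerate}
The goal $A^1$ accepts a finite play if the actions of Agent 1 form a prefix of an expected word, Agent 0 violates an obligation in the last round, and Agent 0 has not objected in an earlier round. A DFA for this goal stores $i$, $s$, a position up to $L$, two digits, two tiles, and a constant amount of further information. It has polynomial size.

\begin{lemma}\label{lem:tile}
A tiling exists iff Agent 0 has a safe strategy with bounded recall over $\Omega$.
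\end{lemma}

\begin{proof}
$(\rightarrow)$ Given a tiling $\tau$, Agent 0 answers a query with $(\tau(y_1),\tau(y_2))$. It objects to a digit exactly when it differs from the corresponding digit of the previous row, or of $y_s$ in the case of the first row. After $\mathsf{ask}$ it plays the tile of the cell spelled by the last row. Otherwise it passes. This needs recall $O(L)$. The first objection is made to the first digit that disagrees with $y_s$, so it is permitted. If there is no objection, the last row spells $y_s$. The strategy is therefore safe.

$(\leftarrow)$ Take a safe strategy with recall $\ell$. Fix a query and a value of $s$, and let $r$ be the row that spells $y_s$. For each $i$, let Agent 1 play
\[
i\cdot\mathsf{wait}^\ell\cdot\mathit{query}\cdot s\cdot r^\ell\cdot\mathsf{ask}\cdot\#.
\]
Agent 0 passes throughout the wait. From the end of the wait, its windows and actions are therefore the same for all $i$. It never objects, since its first objection would violate obligation 3 for one value of $i$. So it passes throughout $r^\ell\cdot\mathsf{ask}$, and its final window depends only on the cell $y_s$. Call its final action $\tau(y_s)$.

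Moves are simultaneous, so the pair $(t_1,t_2)$ does not depend on $s$. Obligation 2, for $s=1$ and for $s=2$, gives $(t_1,t_2)=(\tau(y_1),\tau(y_2))$. This holds for every query, so $\tau$ is a tiling by obligation 1.
\end{proof}

\paragraph{AFA Goals}
For $L=2^n$, delete the prefix $i\cdot\mathsf{wait}^*$ and let obligation 3 apply to every position of a row. Agent 1 must now precede each pair of digits in the query, and each digit in a row, by its position, written as an $n$-bit address. Agent 0 must pass during the addresses. The proof of Lemma~\ref{lem:tile} carries over. The first direction now needs recall $O(nL)$, and in the second direction obligation 3 excludes objections directly.

The new goal has an AFA of polynomial size. To check that the addresses count from $0$ to $L-1$ in the query and in each row, the automaton tracks the carry and branches universally to compare each address bit with its counterpart in the next address. To detect a forbidden objection, it guesses a position of the query and checks that the digit of $y_s$ there equals the last digit of the input. It also branches universally over the $n$ address bits at that position, comparing each with the corresponding bit of the last address of the input. The remaining checks need only polynomially many deterministic states.

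Together with Theorem~\ref{thm:upper}, the two reductions give the exact complexity.

\begin{theorem}\label{thm:complete}
For $I=\Omega$, bounded-recall realizability is NEXPTIME-complete with DFA or NFA goals and 2NEXPTIME-complete with AFA goals. The lower bounds hold with two agents.
\end{theorem}

A simpler game of the same kind shows that long windows can be unavoidable.

\begin{theorem}\label{thm:recall}
For every $n\geq1$ there is a two-agent iBG, with DFA goals of size polynomial in $n$, that has a $\{0\}$-NE with bounded recall over $\Omega$ but none with recall below $2^n$.
\end{theorem}

\begin{proof}
Let $p_1,\ldots,p_n$ be the first $n$ primes, and let $M\geq 2^n$ be their product. Agent 1 is expected to play $i\cdot\mathsf{wait}^*\cdot b\cdot\mathsf{wait}^*\cdot\mathsf{ask}\cdot\#$, for an index $i\leq n$ and a bit $b$. Number the rounds so that $b$ is played in round $0$. Agent 0 must play $b$ in the round after $\mathsf{ask}$. In the other rounds it must pass, except that it may play a bit in rounds that are positive multiples of $p_i$. Agent 1 meets its goal if Agent 0 violates these obligations while Agent 1 plays as expected. This takes a DFA with $O(\sum_ip_i)$ states.

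Recall $M$ suffices. After $\mathsf{ask}$, Agent 0 plays the latest bit in its window. In other rounds it repeats any bit played exactly $M$ rounds earlier, and passes if there is none.

Suppose that a safe strategy has recall $\ell<M$. After $i\cdot\mathsf{wait}^\ell$ its actions do not depend on $i$, so it must pass in rounds $1,\ldots,M-1$. If $\mathsf{ask}$ is played in round $M-1$, the answer does not depend on $b$, which is a contradiction.
\end{proof}

\section{Infinite-Horizon Goals}

With a finite-horizon goal, it is enough to know which automaton states are possible behind a window. With an infinite-horizon goal, one must also bound how often a recurring event has happened, as in bounded synthesis \cite{FS13}. Forgetting combines such counts from different histories. We show that this is enough to describe grids of arbitrary finite size. We first isolate an undecidable problem about the counts and then turn it into a game.

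\subsection{Rule Systems}

\begin{definition}[Rule System]
A \emph{rule system} has finitely many relation symbols of arity four and finitely many rules
\[
P(v)\wedge P'(v')\ \rightarrow\ S_1(e_1)\vee\cdots\vee S_m(e_m),\qquad m\geq1.
\]
Here $v$ and $v'$ together consist of eight distinct variables, and the $i$-th entry of each tuple $e_j$ is one of $0$, $v_i$, $v_i+1$, $v'_i$, $v'_i+1$. We call $P$ and $P'$ the \emph{left} and \emph{right} premises. A \emph{model} interprets each symbol by a finite, nonempty, downward-closed subset of $\mathbb{N}^4$ so that the rules hold for all values of the variables.
\end{definition}

Since relations are nonempty, a rule with one premise can be padded with an arbitrary second premise.

We reduce from rectangle tiling. The input consists of tiles $T$, relations $H,V\subseteq T^2$, and sets $T_{\mathrm{left}},T_{\mathrm{right}},T_{\mathrm{bottom}},T_{\mathrm{top}}$ of tiles permitted on the four borders. The question is whether some rectangle $\{0,\ldots,r\}\times\{0,\ldots,r'\}$ can be tiled. This is undecidable by the standard encoding of halting computations \cite{vEB97}. By framing the computation with dedicated tiles, we may assume that the sets for opposite borders are disjoint. Every tiling then has $r,r'\geq1$.

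The rule system has symbols $X$, $Y$, and $P_t$ for $t\in T$. The maximal elements of $X$ will be the columns, and those of $Y$ the rows. Write $v=(a,b,c,d)$ and $v'=(a',b',c',d')$. Abbreviate $X(p,q,0,0)$ by $X[p,q]$ and $Y(0,0,p,q)$ by $Y[p,q]$. The rules are as follows.
\begin{enumerate}
\item $X(v)\wedge Y(v')\rightarrow\bigvee_{t\in T}P_t(a,b,c',d')$.
\item For $(t,t')\notin H$:
\[P_t(v)\wedge P_{t'}(v')\rightarrow X[a',b]\vee X[a+1,b'+1]\vee Y[c+1,d']\vee Y[c'+1,d].\]
\item For $(t,t')\notin V$:
\[P_t(v)\wedge P_{t'}(v')\rightarrow Y[c',d]\vee Y[c+1,d'+1]\vee X[a+1,b']\vee X[a'+1,b].\]
\item $P_t(v)\rightarrow X[0,b+1]$ for $t\notin T_{\mathrm{left}}$, and $P_t(v)\rightarrow X[a+1,0]$ for $t\notin T_{\mathrm{right}}$.
\item $P_t(v)\rightarrow Y[0,d+1]$ for $t\notin T_{\mathrm{bottom}}$, and $P_t(v)\rightarrow Y[c+1,0]$ for $t\notin T_{\mathrm{top}}$.
\end{enumerate}

\begin{lemma}\label{lem:rules}
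Some rectangle can be tiled iff this rule system has a model.
\end{lemma}

\begin{proof}
$(\rightarrow)$ Let $\tau$ be a tiling. Put $X=\{(a,b,0,0):a+b\leq r\}$ and $Y=\{(0,0,c,d):c+d\leq r'\}$. Let $P_t$ be the downward closure of the zero tuple and the tuples $(i,r-i,j,r'-j)$ with $\tau(i,j)=t$.

Rule 1 holds with $t=\tau(a,c')$. If $t\notin T_{\mathrm{left}}$, then $t$ does not occur in column $0$, so every tuple in $P_t$ has $b\leq r-1$. This gives the first half of rule 4, and the other border rules are similar.

Suppose that the premises of rule 2 hold and its four disjuncts fail. Then
\[
a'+b\geq r+1,\qquad a+b'\geq r-1,\qquad c+d'\geq r',\qquad c'+d\geq r'.
\]
The premises bound $a+b$ and $a'+b'$ by $r$, and $c+d$ and $c'+d'$ by $r'$. Summing shows that all eight inequalities are equalities. Hence $v=(a,r-a,c,r'-c)$ and $v'=(a+1,r-a-1,c,r'-c)$. These tuples have the largest possible sum of entries, so $\tau(a,c)=t$ and $\tau(a+1,c)=t'$. This contradicts $(t,t')\notin H$. Rule 3 is symmetric.

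$(\leftarrow)$ Take a model. List the maximal pairs $(a,b)$ that satisfy $X[a,b]$ as $(a_0,b_0),\ldots,(a_r,b_r)$, with the $a_i$ increasing and the $b_i$ decreasing. Each of
\[
X[a_i+1,b_i],\quad X[a_{i+1},b_i],\quad X[a_i+1,b_{i+1}+1],\quad X[0,b_0+1],\quad X[a_r+1,0]
\]
is false, because no pair in the list dominates its argument. For the third, a dominating pair would need an index above $i$ and below $i+1$. List the maximal pairs $(c_j,d_j)$ for $Y$ in the same way, so that the corresponding statements about $Y$ are false too.

By rule 1 we can choose a tile $\tau(i,j)$ with $(a_i,b_i,c_j,d_j)\in P_{\tau(i,j)}$. For the tuples of the cells $(i,j)$ and $(i+1,j)$, all four disjuncts of rule 2 are false, so their tiles are in $H$. In the same way, rule 3 enforces $V$, and rules 4 and 5 enforce the borders.
\end{proof}

\subsection{The Game of a Rule System}

Given a rule system, we construct a two-agent game with $W=\{0\}$ and $I=\{1\}$. As before, the goal of Agent 0 always holds, so we are looking for a safe strategy. Intuitively, Agent 0 keeps a tuple in view by dictating one of two tracks that Agent 1 writes. After a while it forgets which track is its own, and must treat both as genuine. The two tracks then supply the two premises of a rule.

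An action of Agent 1 is a \emph{side} (left or right), a \emph{pair} consisting of a left and a right bit, or a rule. An action of Agent 0 consists of a \emph{prediction}, which is a pair of bits, and an \emph{offer}. An offer is either $\bot$ or a function that selects one disjunct from each rule.

A \emph{stage} is a sequence of consecutive rounds of the following form.
\begin{enumerate}
\item In the first round, Agent 1 plays a side $s$.
\item In each of zero or more further rounds, Agent 1 plays a pair whose $s$-bit equals the $s$-bit of the prediction made in that round.
\item In the last round, Agent 1 plays a rule $\kappa$, and the offer is not $\bot$.
\end{enumerate}
Let $S(e)$ be the disjunct that this last offer selects from $\kappa$. The stage \emph{consumes} the premise of $\kappa$ on side $s$ and \emph{produces} $S$. It \emph{carries} coordinate $i$ if the $i$-th entry of $e$ uses the variable from side $s$. It \emph{increments} coordinate $i$ if, in addition, that entry adds $1$. An \emph{$i$-chain} is a sequence of adjacent stages that all carry $i$, in which each stage after the first consumes the symbol produced by its predecessor.

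The goal of Agent 1 holds on a trace if at least one of the following is true.
\begin{enumerate}
\item[(G1)] For some $i\in\{1,2,3,4\}$, a suffix of the trace is an infinite $i$-chain in which infinitely many stages increment $i$.
\item[(G2)] From some round on, Agent 1 plays only pairs and all offers are $\bot$.
\end{enumerate}
A stage extends from a side to the next action of Agent 1 that is not a pair. Both conditions can therefore be written in first-order logic over the ordered positions of the trace, and translated effectively into LTL \cite{GPSS80}.

\begin{lemma}\label{lem:game}
The rule system has a model iff Agent 0 has a safe strategy with bounded recall over $\{1\}$.
\end{lemma}

\begin{proof}
$(\rightarrow)$ List the tuples that occur in the model as $g_0,\ldots,g_p$, where $g_0$ is the zero tuple and $p\geq1$. Repetitions are permitted. Given a block of $p$ pairs, \emph{decode} each of its two tracks as $g_m$, where $m$ is the number of ones on that track. Given also a rule $\kappa$, substitute the two decoded tuples into its premises, using $g_0$ in place of a tuple that does not satisfy its premise. Both premises now hold, so some disjunct $S(e)$ is true. Fix such a disjunct for each block and rule, and call the value of $e$ the \emph{result}. The result belongs to $S$.

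Agent 0 plays as follows.
\begin{itemize}
\item If the last $p$ actions of Agent 1 are pairs, it offers the disjuncts fixed for this block and predicts the pair played $p$ rounds ago.
\item Otherwise it offers $\bot$. Let $q<p$ be the number of pairs at the end of the history. If these are immediately preceded by $p$ pairs, a rule, and a side, in that order, let $m$ be the least index of the result of that block and rule. If not, let $m=0$. It predicts $(1,1)$ if $q<m$, and $(0,0)$ otherwise.
\end{itemize}
This strategy has recall $2p+1$, and (G2) cannot hold against it.

Every stage ends with an offer other than $\bot$, so it contains at least $p$ pairs. Its last $p$ pairs and its rule determine a result. Consider two adjacent stages of an $i$-chain, and let $g_m$ be the result of the first, with $m$ least. In the second stage, the track on the chosen side is a prefix of $(1^m0^{p-m})^\omega$. Its last $p$ bits therefore decode to $g_m$. This tuple belongs to the relation that the second stage consumes, so it is not replaced. The $i$-th entry of the second result thus equals that of the first, plus one if the second stage increments $i$. The model is finite, so (G1) cannot hold.

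$(\leftarrow)$ Take a safe strategy with recall $\ell$, and consider only plays in which Agent 0 follows it. For a window $w$, a symbol $P$, and a coordinate $i$, consider the finite plays with window $w$ that end with an $i$-chain whose last stage produces $P$. Let $\rho_{w,P}(i)$ be the supremum of the number of stages that increment $i$ in such a chain, or $0$ if there is no such play.

This number is finite. A chain with enough incrementing stages has two of them that end with the same window and produce the same symbol. If Agent 1 repeats its actions between these two endpoints forever, then Agent 0 repeats its own, and (G1) holds.

Interpret $P$ as the downward closure of the tuples $\rho_{w,P}$, over all windows $w$. This set is finite and nonempty. The terms in a rule are monotone, so it suffices to check a rule $\kappa$ with premises $P,P'$ at $v=\rho_{w,P}$ and $v'=\rho_{w',P'}$.

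Define pairs $y_0,y_1,\ldots$ inductively. The left bit of $y_t$ is the left bit predicted after $w\cdot\mathrm{left}\cdot y[0,t)$. Its right bit is the right bit predicted after $w'\cdot\mathrm{right}\cdot y[0,t)$. For $t\geq\ell$, these two histories have the same window and hence the same offer. Since (G2) fails, this offer differs from $\bot$ for some $t\geq\ell$. Fix such a $t$, and let $S(e)$ be the disjunct that the offer selects from $\kappa$.

After any play with window $w$, the actions $\mathrm{left}\cdot y[0,t)\cdot\kappa$ form a stage that consumes $P$. After any play with window $w'$, the actions $\mathrm{right}\cdot y[0,t)\cdot\kappa$ form a stage that consumes $P'$. Both stages select $S(e)$, and both end with the same window $w''$.

Suppose that the $i$-th entry of $e$ is $v_i+\epsilon$, with $\epsilon\in\{0,1\}$. The first of these stages extends a chain that attains $\rho_{w,P}(i)$, or starts a chain if there is none. Hence $\rho_{w'',S}(i)\geq v_i+\epsilon$. If the entry is $v'_i+\epsilon$, the second stage gives $\rho_{w'',S}(i)\geq v'_i+\epsilon$. If the entry is $0$, there is nothing to show. So $\rho_{w'',S}$ dominates the value of $e$, and $S(e)$ holds.
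\end{proof}

Lemmas~\ref{lem:rules} and~\ref{lem:game} together reduce rectangle tiling to our problem.

\begin{theorem}\label{thm:undec}
Bounded-recall realizability with LTL goals is undecidable, even with two agents, $W=\{0\}$, and $I=\{1\}$.
\end{theorem}

A machine whose output depends on boundedly many of its latest inputs is classically called \emph{definite} \cite{PRS63}. Taking Agent 0 as the system and the negation of the goal of Agent 1 as its specification gives a statement about ordinary reactive synthesis.

\begin{corollary}
It is undecidable whether an LTL specification is realized by a definite Moore machine. The question is decidable for safety specifications given by an NFA or AFA for their bad prefixes.
\end{corollary}

\section{Concluding Remarks}

When all strategies read a common set of channels, the existence of an equilibrium with bounded recall is decidable for finite-horizon goals, including $LTL_f$ goals, and undecidable for LTL goals. The horizon thus determines whether the problem can be solved at all. With every agent observed, the bounds PSPACE, EXPTIME, and 2EXPTIME of \cite{RV21,RV22} become NEXPTIME, NEXPTIME, and 2NEXPTIME. In that case bounded recall adds a single requirement to the conditions on primary and deviant traces: any two beliefs that the equilibrium uses must be mergeable.

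Three questions remain open. First, our undecidability proof hides the actions of Agent 0 from its own window, and we do not know whether the problem with LTL goals is decidable when $I=\Omega$. Second, when $I$ is arbitrary, the complexity for DFA and NFA goals lies between NEXPTIME and $\mathrm{NEXPTIME}^{\mathrm{NP}}$. Third, we have not treated profiles in which different agents read different channels.

\begin{thebibliography}{99}

\bibitem{BCS16} M. Barlo, G. Carmona, and H. Sabourian. Bounded memory Folk Theorem. \emph{Journal of Economic Theory} 163, 2016.

\bibitem{BLM18} F. Belardinelli, A. Lomuscio, and V. Malvone. Approximating perfect recall when model checking strategic abilities. In \emph{KR}, 2018.

\bibitem{BMMRV21} R. Berthon, B. Maubert, A. Murano, S. Rubin, and M. Y. Vardi. Strategy logic with imperfect information. \emph{ACM Transactions on Computational Logic} 22(1), 2021.

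\bibitem{Cer64} J. \v{C}ern\'y. Pozn\'amka k homog\'ennym experimentom s kone\v{c}n\'ymi automatmi. \emph{Matematicko-fyzik\'alny \v{C}asopis} 14, 1964.

\bibitem{CV86} R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control} 70, 1986.

\bibitem{GV13} G. De Giacomo and M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. In \emph{IJCAI}, 2013.

\bibitem{FW65} N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. \emph{Proceedings of the AMS} 16, 1965.

\bibitem{FS13} B. Finkbeiner and S. Schewe. Bounded synthesis. \emph{Software Tools for Technology Transfer} 15, 2013.

\bibitem{GPSS80} D. Gabbay, A. Pnueli, S. Shelah, and J. Stavi. On the temporal analysis of fairness. In \emph{POPL}, 1980.

\bibitem{GHW15} J. Gutierrez, P. Harrenstein, and M. Wooldridge. Iterated Boolean games. \emph{Information and Computation} 242, 2015.

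\bibitem{Kri82} W. Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory and Dynamical Systems} 2, 1982.

\bibitem{KLVY11} O. Kupferman, Y. Lustig, M. Y. Vardi, and M. Yannakakis. Temporal synthesis for bounded systems and environments. In \emph{STACS}, 2011.

\bibitem{Leh88} E. Lehrer. Repeated games with stationary bounded recall strategies. \emph{Journal of Economic Theory} 46, 1988.

\bibitem{Lin92} N. Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing} 21, 1992.

\bibitem{MM02} G. J. Mailath and S. Morris. Repeated games with almost-public monitoring. \emph{Journal of Economic Theory} 102, 2002.

\bibitem{MO11} G. J. Mailath and W. Olszewski. Folk theorems with bounded recall under (almost) perfect monitoring. \emph{Games and Economic Behavior} 71, 2011.

\bibitem{Nai82} M. Nair. On Chebyshev-type inequalities for primes. \emph{American Mathematical Monthly} 89, 1982.

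\bibitem{PRS63} M. Perles, M. O. Rabin, and E. Shamir. The theory of definite automata. \emph{IEEE Transactions on Electronic Computers} EC-12, 1963.

\bibitem{PR89} A. Pnueli and R. Rosner. On the synthesis of a reactive module. In \emph{POPL}, 1989.

\bibitem{PR90} A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In \emph{FOCS}, 1990.

\bibitem{RV21} S. Rajasekaran and M. Y. Vardi. Nash equilibria in finite-horizon multiagent concurrent games. In \emph{AAMAS}, 2021.

\bibitem{RV22} S. Rajasekaran and M. Y. Vardi. Verification and realizability in finite-horizon multiagent systems. In \emph{KR}, 2022.

\bibitem{Rei84} J. H. Reif. The complexity of two-player games of incomplete information. \emph{Journal of Computer and System Sciences} 29, 1984.

\bibitem{ST15} V. Salo and I. T\"orm\"a. Category theory of symbolic dynamics. \emph{Theoretical Computer Science} 567, 2015.

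\bibitem{vEB97} P. van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.

\end{thebibliography}

\end{document}
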